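# A Quantitative Cramér–Wold Theorem for Kernel Quantile Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel quantile embeddings describe a distribution by its quantiles along the directions of a reproducing kernel Hilbert space (RKHS). Naslidnyk, Chau, Briol and Muandet (2025) proved that this description is injective. We determine how stable it is. For distributions on a cube in $\mathbb R^d$, $d\ge2$, we show that: (i) the Wasserstein distance $W_1$ is at most a constant times the $\theta$-th power of the kernel quantile discrepancy, for every $\theta<2/(d+1)$; (ii) this holds for Gaussian, Matérn and nonlinear polynomial kernels, even when the directions are drawn at random; and (iii) for discrepancies of order at most two, no exponent above $2/(d+1)$ is possible with random directions, nor with optimised directions when the kernel is smooth. Kernel slicing is therefore strictly stronger than linear slicing, whose optimal exponents lie between $1/d$ and $2/(d+2)$. The main tool is an $L^1$ lower bound for integrals over paraboloids.

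## 1 Introduction

Slicing compares two distributions through their one-dimensional images, where optimal transport reduces to sorting. Naslidnyk et al. (2025) slice with the unit vectors of an RKHS. They obtain *kernel quantile embeddings (KQEs)* and two *kernel quantile discrepancies (KQDs)*: e-KQD averages over the directions, and sup-KQD maximises over them. Their main result, a Cramér–Wold theorem in RKHS, says that the KQEs determine the distribution. They deduce that KQDs are metrics.

Injectivity gives no rate at which nearly equal quantiles force nearly equal distributions. It also cannot show any benefit from the kernel on $\mathbb R^d$, where linear slices already determine the distribution. For linear slices the optimal rates are now known (Bobkov and Götze, 2024; Carlier et al., 2025; Niles-Weed and Shkrob, 2026; Zighem, 2026). We show that nonlinear kernels beat all of them.

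First, Theorem 1 strengthens injectivity, for distributions on a cube, to
$$W_1(P,Q)\le C_\theta\,\mathrm{KQD}(P,Q)^\theta\qquad\text{for all }0<\theta<\tfrac2{d+1}.$$
No density or smoothness is required of $P$ and $Q$. Second, Theorem 2 gives matching counterexamples above $2/(d+1)$. The critical exponents compare as follows.

| Discrepancy | Linear kernel (known) | Gaussian kernel, or polynomial kernel of degree $\ge2$ (this paper) |
|---|---|---|
| $\text{e-KQD}_1$ | $1/d$ | $2/(d+1)$ |
| $\text{e-KQD}_2$ | $2/(d+2)$ | $2/(d+1)$ |
| $\text{sup-KQD}_1$, $\text{sup-KQD}_2$ | $2/(d+2)$ | $2/(d+1)$ |

In particular, averaging over random curved slices has a better worst-case guarantee than choosing the best flat slice. Finally, Proposition 1 verifies our hypotheses for standard kernels and the Gaussian directions proposed by Naslidnyk et al.

## 2 Background

Let $d\ge2$ and $\mathcal C=[0,1]^d$, and let $\mathcal P_{\mathcal C}$ be the set of Borel probability measures on $\mathcal C$. Let $k$ be a continuous kernel on $\mathbb R^d$, with RKHS $\mathcal H$ and unit sphere $S_{\mathcal H}$. We write $u\#P$ for a pushforward and $\operatorname{Lip}(u)$ for the Lipschitz constant on $\mathcal C$.

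### 2.1 Kernel Quantiles

Write $\rho^\alpha_{u\#P}$ for the $\alpha$-quantile of $u\#P$. The KQE of $P$ at level $\alpha$ and direction $u\in S_{\mathcal H}$ is $\rho^\alpha_{u\#P}\,u$. For $1\le p<\infty$ and probability measures $\nu$ on $[0,1]$ and $\gamma$ on $S_{\mathcal H}$, set
$$\tau_p(u)=\Big(\int_0^1|\rho^\alpha_{u\#P}-\rho^\alpha_{u\#Q}|^p\,\nu(d\alpha)\Big)^{1/p},$$
$$\text{e-KQD}_p(P,Q)=\|\tau_p\|_{L^p(\gamma)},\qquad \text{sup-KQD}_p(P,Q)=\sup_{u\in S_{\mathcal H}}\tau_p(u).$$
We assume that $\nu$ has a density lying between two positive constants. For uniform $\nu$, $\tau_p(u)=W_p(u\#P,u\#Q)$. In that case sup-KQD is the kernel max-sliced distance of Wang, Gao and Xie (2022), and the linear kernel gives the usual sliced and max-sliced Wasserstein distances.

### 2.2 Comparisons of Probability Metrics

**Linear slices.** Hahn and Quinto (1985) and Bonnotte (2013) bounded $W_1$ by powers of sliced distances. For the max-sliced distance, Bobkov and Götze (2024) obtained the exponent $2/(d+2)$, and Niles-Weed and Shkrob (2026) proved it optimal. For the averaged distance of order one, the optimal exponent is $1/d$ (Carlier et al., 2025). Zighem (2026) settled all orders, and the exponent never exceeds $2/(d+2)$. Cholaquidis (2026) treats restricted sets of linear directions.

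**Nonlinear slices.** Kolouri et al. (2019) introduced sliced distances with nonlinear projections. Their identifiability results, like those of Naslidnyk et al., are qualitative.

**Mean embeddings.** The maximum mean discrepancy (MMD) of a Sobolev-type kernel controls a power of $W_1$; see Letrouit and Mérigot (2026). The number $2/(d+1)$ appears there for the energy distance, which is an $L^2$ norm of differences of sliced distribution functions. Plancherel's theorem applies to that norm. A KQD of order one measures these differences in $L^1$, which is the source of the difficulty here.

## 3 Stability of Kernel Quantile Embeddings

### 3.1 The Cramér–Wold Theorem with a Rate

We need directions that can imitate quadratic polynomials locally.

**Definition 1.** A Hilbert space $\mathcal K$, continuously embedded in $\mathcal H$, is *curved* if both of the following hold.

1. There are $v_1,\dots,v_m\in\mathcal K$ such that $V=(v_1,\dots,v_m)$ is bi-Lipschitz on $\mathcal C$.
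2. For every polynomial $q$ of degree at most two and every $M$, there is a constant $C$ with this property: for each $x_0\in\mathcal C$, some $v\in\mathcal K$ satisfies $\|v\|_{\mathcal K}\le C$ and $|v(x)-q(x)|\le C|x-x_0|^M$ on $\mathcal C$.

**Assumption 1.** $\mathcal H$ is curved.

**Assumption 2.** $\gamma$ is the law of $f/\|f\|_{\mathcal H}$, where $f$ is a centred Gaussian element of $\mathcal H$. Its Cameron–Martin space is curved, and $f|_{\mathcal C}\in C^1(\mathcal C)$ almost surely.

Any space containing the polynomials of degree at most two is curved. Section 4 gives further examples. The following theorem is proved in Appendix A.1.

**Theorem 1 (Quantitative Cramér–Wold Theorem in RKHS).** *Let $p\ge1$ and $0<\theta<2/(d+1)$. There is a constant $C$ such that, for all $P,Q\in\mathcal P_{\mathcal C}$,*
$$W_1(P,Q)\le C\,\text{sup-KQD}_p(P,Q)^\theta\quad\text{under Assumption 1},$$
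$$W_1(P,Q)\le C\,\text{e-KQD}_p(P,Q)^\theta\quad\text{under Assumption 2}.$$

The next result, proved in Appendix A.2, shows that richer families of slices cannot raise the exponent.

**Theorem 2 (Optimality).** *Let $1\le p\le2$ and let $P$ be uniform on $\mathcal C$. In each case below there are $Q_N\in\mathcal P_{\mathcal C}$, $N\in\mathbb N$, with densities in $[1/2,3/2]$ and $W_1(P,Q_N)\ge c/N$, that satisfy the stated bounds.*

*(a) If $\mathbb E_{u\sim\gamma}\operatorname{Lip}(u)^2<\infty$, which Assumption 2 implies, then*
$$\text{e-KQD}_p(P,Q_N)\le CN^{-(d+1)/2}.$$

*(b) If $k$ is $C^\infty$, and $\varepsilon>0$ and $M$ are given, then*
$$\text{sup-KQD}_p(P,Q_N)\le CN^{-(d+1)/2+\varepsilon},\qquad \mathrm{MMD}(P,Q_N)\le CN^{-M}.$$

*In both cases the corresponding inequality of Theorem 1 fails for every $\theta>2/(d+1)$.*

Naslidnyk et al. separated quantiles from means using kernels that are not mean-characteristic. Theorems 1 and 2(b) separate them for the Gaussian kernel too: its KQDs control a power of $W_1$, and its MMD controls none.

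### 3.2 Slicing by Paraboloids

Theorem 1 rests on an estimate that involves no kernel. Fix $\alpha\in C_c^\infty(0,\infty)$ and $\beta\in C_c^\infty(\mathbb R)$. For $a,b\in\mathbb R^{d-1}$, put
$$\kappa_N(t)=\int\alpha(\lambda/N)e^{i\lambda t}\,d\lambda,\qquad q_{a,b}(x)=x_d-\sum_{i<d}(a_ix_i^2+b_ix_i).$$
Let $\Pi_N$ be the Fourier multiplier on $\mathbb R^d$ with symbol
$$\prod_{i<d}\frac N{\zeta_d}\,\alpha(\zeta_d/N)\,\beta(-\zeta_i/\zeta_d).$$
It selects frequencies of size about $N$ in a cone around the last axis.

**Theorem 3 ($L^1$ Lower Bound for Paraboloids).** *For each $Y>0$ there is $b_0$ such that the following holds. For all $\varepsilon,M>0$ there is $C$ such that, for every $N\ge1$ and every complex measure $\eta$ on $[0,1]^{d-1}\times[-Y,Y]$,*
$$\|\Pi_N\eta\|_1\le CN^{\frac{d-1}2+\varepsilon}\int_{[-b_0,b_0]^{2(d-1)}}\|\kappa_N*(q_{a,b}\#\eta)\|_1\,da\,db+CN^{-M}\|\eta\|_{TV}.$$

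A slice meets about $N^{d-1}$ cells of side $1/N$. The theorem says that, on average over paraboloids, the cancellation among these cells is essentially no more than square-root cancellation. For hyperplanes, a plane wave forces the factor $N^{d-1}$.

The proof, in Appendix A.3, borrows several ideas from harmonic analysis. The fourth-moment geometry of the parabola goes back to Fefferman (1973) and Córdoba (1982). Using fourth moments to obtain $L^1$ lower bounds is the classical argument for Khintchine's inequality. Thinning a cone radially so that it resembles a parabola follows Guth, Wang and Zhang (2020). Our maximal estimates are versions of those of Córdoba (1982) and Mockenhaupt, Seeger and Sogge (1992). Selecting a scale at which a set is well spread is a device from fractal geometry; see, for instance, Keleti and Shmerkin (2019). The new step is Lemma 4, which recovers the energy at a fine scale from coarser scales after a sparse exceptional set has been discarded.

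## 4 Gaussian Directions for Standard Kernels

The Gaussian e-KQD of Naslidnyk et al. draws $f\sim\mathcal N(0,C_\xi)$, where $C_\xi g=\int k(\cdot,y)g(y)\,\xi(dy)$ for a reference probability measure $\xi$. Appendix A.4 shows that this choice meets our assumptions.

**Proposition 1 (Standard Kernels).** *Let $k$ be a Gaussian kernel, a Matérn kernel of any smoothness, or $(x^\top y+1)^T$ with integer $T\ge2$. Suppose that $\int k(y,y)\,\xi(dy)<\infty$, and that $\xi$ has a bounded density which is bounded away from zero near $\mathcal C$. Then Assumptions 1 and 2 hold, with $f\sim\mathcal N(0,C_\xi)$.*

For example, $\xi$ may be the standard Gaussian measure.

The result gives a guarantee for minimum-discrepancy estimation. Let $P_n$ be the empirical measure of $n$ samples from $P\in\mathcal P_{\mathcal C}$. Integrating the standard deviation of each empirical distribution function gives $\mathbb E\,\text{e-KQD}_1(P_n,P)=O(n^{-1/2})$. Suppose $\hat P\in\mathcal P_{\mathcal C}$ is at least as close to $P_n$ in $\text{e-KQD}_1$ as $P$ is. Then the triangle inequality and Theorem 1 give $\mathbb E\,W_1(\hat P,P)=O(n^{-1/(d+1)+\varepsilon})$ for every $\varepsilon>0$. The same argument with linear slices gives $n^{-1/(2d)}$.

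## 5 Discussion and Future Work

Nonlinear slicing improves the stability of the Cramér–Wold theorem, and quadratic slices already achieve the critical exponent.

Our setting is narrower than that of the qualitative theorem, since the distributions have bounded support in $\mathbb R^d$. Some restriction is necessary, because a bounded kernel has bounded KQDs while $W_1$ is unbounded. We have not decided the endpoint $\theta=2/(d+1)$, and our constants deteriorate rapidly near it. We also leave open optimality for $p>2$, and for sup-KQD with kernels of finite smoothness.

# Supplementary Material

## A Proofs of the Results

Constants in $\lesssim$ may depend on fixed parameters such as $d,k,\gamma,\varepsilon,M$. They never depend on $N$ or on the measures being compared. A term is *negligible* if it is $O(N^{-M'})$ with $M'$ as large as we choose. Auxiliary notation is local to each subsection. Standard facts about Gaussian measures can be found in Bogachev (1998).

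### A.1 Proof of Theorem 1

This subsection uses Theorem 3. Fix a small $\varepsilon>0$, and put
$$\mu=P-Q\ne0,\qquad w=W_1(P,Q),\qquad D(v)=W_1(v\#P,v\#Q).$$
Under Assumption 1, let $\mathcal K=\mathcal H$ and $\Delta=\sup_{S_{\mathcal H}}D$. Under Assumption 2, let $\mathcal K$ be the Cameron–Martin space and $\Delta=\mathbb E_\gamma D$. In both cases $\Delta\lesssim\mathrm{KQD}_p$, and we may assume $\Delta\le1$.

The functional $D$ is positively homogeneous, is unchanged by adding constants, and is at most the oscillation of $v$ on $\mathcal C$. Since $D(v)$ is the $L^1$ norm of the distribution function of $v\#\mu$, every Schwartz function $h$ satisfies
$$\|h*(v\#\mu)\|_1\le\|h'\|_1D(v),\qquad\text{and}\qquad\Big|\int e^{iNv}\,d\mu\Big|\le ND(v).\tag{1}$$

**Lemma 1.** *For each $\vartheta\in(0,1/2]$ there is a random function $f$ with $\operatorname{Lip}(f)\le\vartheta$ such that $\mathbb E\,D(f+v)\lesssim\Delta^{1-\varepsilon}$, uniformly for $v$ in any bounded subset of $\mathcal K$.*

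*Proof.* Under Assumption 1, take $f=0$.

Under Assumption 2, a centred Gaussian element of $C^1(\mathcal C)$ charges every ball around zero. So for large $R$ the event $\mathcal A=\{\operatorname{Lip}(f)\le\vartheta,\ \|f\|_{\mathcal H}\le R\}$ has positive probability. Let $U(f)=\min\{1,D(f/\|f\|_{\mathcal H})\}$. On $\mathcal A$ we have $D(f+v)\lesssim U(f+v)$.

By the Cameron–Martin theorem, the law of $f+v$ has a density with respect to that of $f$, whose $L^{1/\varepsilon}$ norm is bounded in terms of $\|v\|_{\mathcal K}$. Hölder's inequality and $U\le1$ give
$$\mathbb E\,U(f+v)\lesssim(\mathbb E\,U(f))^{1-\varepsilon}\le\Delta^{1-\varepsilon}.$$
Now condition $f$ on $\mathcal A$. ∎

Below, $f$ is this random function. We subtract a constant so that $f(0)=0$, and extend $f|_{\mathcal C}$ to $\mathbb R^d$ with the same Lipschitz constant.

**A dominant frequency.** Take a Littlewood–Paley decomposition $\mu=\sum_{N'}\mu_{N'}$ over $N'=1,2,4,\dots$, with real even kernels. For $N'\ge2$, the spectrum of $\mu_{N'}$ lies in $N'/2\le|\zeta|\le2N'$. Since $\|\mu_{N'}\|_1\lesssim1$, some $N$ maximises $N^{\varepsilon-1}\|\mu_N\|_1$. Put $A=\|\mu_N\|_1$.

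For bounded Lipschitz $e$ and $N'\ge2$, we have $|\int e\,\mu_{N'}|\lesssim\min\{\|e\|_\infty,\operatorname{Lip}(e)/N'\}\,\|\mu_{N'}\|_1$. For $N'=1$ the first of these two bounds holds. Summing, and using $\|\mu_{N'}\|_1\le(N'/N)^{1-\varepsilon}A$, gives
$$w\lesssim N^{\varepsilon-1}A\lesssim N^{\varepsilon-1},\tag{2}$$
$$\Big|\int e\,d\mu\Big|\lesssim s^\varepsilon A\qquad\text{if }\|e\|_\infty\lesssim s\le1\text{ and }\operatorname{Lip}(e)\lesssim N.\tag{3}$$
Convolving the sign of $\mu_N$ with the $N$-th Littlewood–Paley kernel gives a function $g$ with $|g|\lesssim1$, $|\nabla g|\lesssim N$ and $\int g\,d\mu=A$.

**A crude bound.** Let $V$ be as in Definition 1. On $\mathcal C$, write $ge^{-iNf}=G\circ V$. By Lipschitz extension, we may take $G:\mathbb R^m\to\mathbb C$ bounded, $O(N)$-Lipschitz and supported in a fixed ball.

Mollify $G$ to a function $G_B$ with spectrum in $|\zeta|\le BN$. Then $|G-G_B|\lesssim1/B$, the function $G_B$ is $O(N)$-Lipschitz, and $|\widehat{G_B}|\lesssim1$. For a large constant $B$, (3) gives $A\le2|\int(G_B\circ V)e^{iNf}d\mu|$. By Fourier inversion and (1),
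$$A\lesssim N^{m+1}\int_{|c|\le B}D(f+c\cdot V)\,dc.$$
Taking expectations gives
$$A\lesssim N^{m+1}\Delta^{1-\varepsilon}.\tag{4}$$

**The sharp bound.** We claim that, for large $N$ and any $M$,
$$A\lesssim N^{\frac{d+1}2+(d+1)\varepsilon}\Delta^{1-\varepsilon}+N^{-M}.\tag{5}$$

*Absorbing $f$ into the coordinates.* Split $g$ into $2d$ pieces with smooth conical multipliers. After permuting coordinates and conjugating if necessary, one piece $g_1$ has $|\int g_1\,d\mu|\gtrsim A$ and spectrum in
$$\Gamma=\{N/2\le|\zeta|\le2N,\ -\zeta_d\ge|\zeta|/(2\sqrt d)\}.$$
It still satisfies $|g_1|\lesssim1$ and $|\nabla g_1|\lesssim N$. Choose $\alpha,\beta$ so that the symbol of $\Pi_N$ equals one on $-\Gamma$. The kernel $\pi_N$ of $\Pi_N$ then satisfies $\int\pi_N(h)g_1(x+h)\,dh=g_1(x)$.

The map $\Phi(x)=(x_1,\dots,x_{d-1},x_d+f(x))$ is a bi-Lipschitz bijection, and $|\Phi^{-1}(\Phi(x)+h)-x-h|\le2\vartheta|h|$. Hence
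$$\int(g_1\circ\Phi^{-1})\,\Pi_N(\Phi\#\mu)=\iint\pi_N(h)\,g_1\big(\Phi^{-1}(\Phi(x)+h)\big)\,dh\,d\mu(x)=\int(g_1+e)\,d\mu,$$
where $|e|\lesssim\vartheta$ and $\operatorname{Lip}(e)\lesssim N$, with constants independent of $\vartheta$. Fix $\vartheta$ small enough. Then (3) yields $A\lesssim\|\Pi_N(\Phi\#\mu)\|_1$.

*Localising.* Let $\ell=N^{-\varepsilon}$, and let $x_0$ run over an $\ell$-net of $\mathcal C$ with $O(\ell^{-d})$ points. Choose $\chi\in C_c^\infty(\mathbb R^m)$ equal to one on a large ball, and set
$$\chi_{x_0}(x)=\chi\big((V(x)-V(x_0))/\ell\big).$$
On $\mathcal C$ this equals one for $|x-x_0|\le3\ell$, and vanishes unless $|x-x_0|\lesssim\ell$.

The kernel $\pi_N$ decays rapidly at scale $1/N$. So $\Pi_N(\Phi\#\mu)$ has negligible mass outside the union of the sets $\Phi(B(x_0,2\ell))$, and on each such set we may replace $\mu$ by $\chi_{x_0}\mu$. Since $q_{a,b}\circ\Phi=q_{a,b}+f$, Theorem 3 gives
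$$A\lesssim N^{\frac{d-1}2+\varepsilon}\sum_{x_0}\int\big\|\kappa_N*\big((f+q_{a,b})\#(\chi_{x_0}\mu)\big)\big\|_1\,da\,db+N^{-M}.\tag{6}$$
Apply Definition 1(2) to each monomial. This replaces $q_{a,b}$ by an element $v=v_{x_0,a,b}$ of bounded $\mathcal K$-norm. The integrand changes by $O(\|\kappa_N'\|_1\ell^{M'})=O(N\ell^{M'})$, which is negligible.

*Removing the cutoff.* Write $\chi(y)=\int\check\chi(\zeta)e^{-i\zeta\cdot y}d\zeta$. Then
$$\kappa_N(s)\chi(y/\ell)=\int_{\mathbb R^m}h_c(s-c\cdot y)\,dc,\qquad h_c(s)=\int\alpha(\lambda/N)(\lambda\ell)^m\check\chi(\lambda\ell c)e^{i\lambda s}\,d\lambda.$$
Rescaling $\lambda$ and integrating by parts twice shows that $\|h_c'\|_1\lesssim N(N\ell)^m(1+N\ell|c|)^{-M'}$. By (1),
$$\big\|\kappa_N*\big((f+v)\#(\chi_{x_0}\mu)\big)\big\|_1\le\int\|h_c'\|_1\,D(f+v+c\cdot V)\,dc.$$
The part $|c|>1$ is negligible, because $D(f+v+c\cdot V)\lesssim1+|c|$. By Lemma 1, the rest has expectation $O(N\Delta^{1-\varepsilon})$. Substituting in (6) proves (5).

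**Combining the bounds.** Let $N_0$ be a large constant. If $N\le\max\{N_0,w^{-\varepsilon}\}$, then (2), (4) and $w\le\sqrt d$ give
$$w^{1+(m+1)\varepsilon}\lesssim\Delta^{1-\varepsilon}.$$
Otherwise take $M=1+1/\varepsilon$. Then $N^{-M}\le w/N\lesssim A/N$, so the last term of (5) can be absorbed. By (2),
$$w\lesssim N^{\frac{d-1}2+(d+2)\varepsilon}\Delta^{1-\varepsilon},\qquad N\lesssim w^{-1/(1-\varepsilon)}.$$
In either case $w^{(d+1)/2+O(\varepsilon)}\lesssim\Delta$. Taking $\varepsilon$ small proves the theorem. ∎

### A.2 Proof of Theorem 2

The construction is a smooth form of the cell-by-cell randomisation used in discrepancy theory (Beck and Chen, 1987).

Take $h=\partial_1\phi\neq0$, with $\phi\in C_c^\infty((0,1)^d)$ and $|h|\le1/2$. Divide $\mathcal C$ into $N^d$ equal cubes with lower corners $x_i$. Put $h_i=h(N(\cdot-x_i))$ and $\phi_i=\phi(N(\cdot-x_i))$. For independent uniform signs $\sigma_i$, let $Q$ have density $1+\sum_i\sigma_ih_i$. The test function $N^{-1}\sum_i\sigma_ih_i$ shows that $W_1(P,Q)\gtrsim1/N$ for every choice of signs.

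We use the inequality of Peyre (2018). For probability measures $P',Q'$ on $\mathbb R$,
$$W_2(P',Q')\le2\|P'-Q'\|_{P'},\qquad \|\eta\|_{P'}:=\sup\Big\{\int\psi\,d\eta:\ \psi\in C^1,\ \int|\psi'|^2dP'\le1\Big\}.$$
The norm on the right is a Hilbert norm.

Fix a Lipschitz function $u$. Put $H_i(t)=\int_{\{u\le t\}}h_i\,dx$ and $H=\sum_i|H_i|$. For $\psi\in C^1$,
$$\int\psi'H_i\,dt=-\int\psi(u)h_i\,dx=N^{-1}\int\psi'(u)\,(\partial_1u)\,\phi_i\,dx.$$
The $\phi_i$ have disjoint supports, so $H\,dt\lesssim N^{-1}\operatorname{Lip}(u)\,u\#P$ as measures. Also $|H_i|\le N^{-d}$, and all the $H_i$ vanish outside an interval of length $\sqrt d\operatorname{Lip}(u)$. By Cauchy–Schwarz,
$$\sum_i\|u\#(h_iP)\|_{u\#P}^2\lesssim\frac{\operatorname{Lip}(u)}N\int_{H>0}\frac{\sum_iH_i^2}H\,dt\lesssim\operatorname{Lip}(u)^2N^{-d-1}.\tag{7}$$

**Part (a).** By (7), $\mathbb E_\sigma W_2^2(u\#P,u\#Q)\lesssim\operatorname{Lip}(u)^2N^{-d-1}$. Integrate in $u$, and choose signs for which the integral is at most its mean. The claim follows because $\tau_p(u)\lesssim W_2(u\#P,u\#Q)$ and $p\le2$.

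It remains to check the moment condition under Assumption 2. If $f$ has finite rank, then $\operatorname{Lip}(f)/\|f\|_{\mathcal H}$ is bounded. Otherwise $\mathbb E\|f\|_{\mathcal H}^{-4}<\infty$, and $\mathbb E\operatorname{Lip}(f)^4<\infty$ by Fernique's theorem. Cauchy–Schwarz gives the condition.

**Part (b).** Since $k$ is smooth, $S_{\mathcal H}$ is bounded in every $C^j(\mathcal C)$. A bounded subset of $C^j(\mathcal C)$ has a uniform $s$-net of log-cardinality $O(s^{-d/j})$ (Kolmogorov and Tikhomirov, 1959). So $S_{\mathcal H}$ has a uniform $N^{-d}$-net of log-cardinality $O(N^\varepsilon)$.

Vectors $g_i$ in a Hilbert space satisfy (Pinelis, 1994)
$$\Pr\Big(\Big\|\sum\sigma_ig_i\Big\|>t\big(\sum\|g_i\|^2\big)^{1/2}\Big)\le2e^{-t^2/2}.$$
By (7) and a union bound, some choice of signs gives $W_2(u\#P,u\#Q)\lesssim N^{-(d+1)/2+\varepsilon}$ on the whole net. This quantity is 2-Lipschitz in $u$ for the uniform norm, so the bound extends to $S_{\mathcal H}$.

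Finally, choose $h$ to be a derivative of order at least $M$ of a bump function. Integration by parts gives $|\int uh_i|\lesssim N^{-d-M}$ for all $u\in S_{\mathcal H}$, which proves the MMD bound. ∎

### A.3 Proof of Theorem 3

We may assume that $\|\eta\|_{TV}=1$, that $\varepsilon<1/20$, and that $N$ is large.

**Reduction to the plane.** Write $\Pi_N=\Pi^{(1)}\cdots\Pi^{(d-1)}$. Each $\Pi^{(i)}$ is convolution in $(x_i,x_d)$ with a Schwartz kernel at scale $1/N$ of bounded $L^1$ norm. The measure $\Pi^{(2)}\cdots\Pi^{(d-1)}\eta$ has negligible mass in $|x_d|>Y+1$. Discard this mass, apply the planar theorem for each fixed $(x_2,\dots,x_{d-1})$, and integrate. Up to a negligible error,
$$\|\Pi_N\eta\|_1\lesssim N^{1/2+\varepsilon}\int\|\Pi^{(2)}\cdots\Pi^{(d-1)}\eta_{a_1,b_1}\|_1\,da_1\,db_1.$$
Here $\eta_{a_1,b_1}$ is the image of $\eta$ under $x\mapsto(x_2,\dots,x_{d-1},x_d-a_1x_1^2-b_1x_1)$, convolved with $\kappa_N$ in the last variable. We have used that these operations commute with $\Pi^{(i)}$ for $i\ge2$.

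The new measure has bounded variation and, up to negligible mass, bounded support. Induction on $d$ and $\|\kappa_N\|_1\lesssim1$ reduce the theorem to $d=2$.

**Set-up in the plane.** Identify $\mathbb R^3$ with the polynomials $z=t+bX+aX^2$, and put
$$F(z)=\iint\alpha(\omega)e^{iN\omega(z(x)-y)}\,d\omega\,d\eta(x,y),\qquad g(x,y)=\int\beta(s)F\big(y+s(X-x)\big)\,ds.$$
Then $NF(z)=\kappa_N*(q_{a,b}\#\eta)(t)$. The substitution $\zeta=N\omega(-s,1)$ gives $N^2g=(2\pi)^2\Pi_N\eta$.

Fix three auxiliary functions:

- $\varphi\in C_c^\infty(-1,1)$, with $\sum_n\varphi(\cdot-n)=1$;
- $\chi\in C_c^\infty(-2,2)$, equal to one on $[-3/2,3/2]$;
- an even Schwartz function $w\ge\mathbf 1_{[-1,1]}$, with $\hat w$ compactly supported.

Let $K$ be a power of two in $[N^\varepsilon,2N^\varepsilon]$. Split $\alpha$ into the $O(K)$ pieces $\alpha(\omega)\varphi(2K\omega-i)$. Each corresponding piece of $F$ is a convolution of $F$ in $t$ with a kernel of bounded $L^1$ norm. So, at the cost of a factor $K$, it suffices to treat one piece. We now have
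$$F(z)=\int e^{iN\omega z(x)}\,d\sigma(x,\omega),$$
where $\|\sigma\|_{TV}\lesssim1$ and $\sigma$ is supported in $[0,1]\times\{|\omega-\omega_0|\le1/(2K)\}$ for some $\omega_0\asymp1$.

The function $g$ is the convolution of $\eta$ with a kernel that decays rapidly at scale $K/N$. It therefore has negligible mass outside $Z=[-1,2]\times[-Y-1,Y+1]$. Since $\varepsilon$ is arbitrary, it suffices to prove, for a large constant $b_0$, that
$$\|g\|_{L^1(Z)}\lesssim N^{-1/2+8\varepsilon}\mathcal F,\qquad\mathcal F:=\|F\|_{L^1(|z|\le b_0)}+N^{-M}.\tag{8}$$

**Two auxiliary lemmas.** Write $\operatorname{avg}_BG$ for the mean of $G$ over $B$, and define the boxes
$$T(x;\ell_0,\ell_1,\ell_2)=\{h_0+h_1(X-x)+h_2(X-x)^2:\ |h_i|\le\ell_i\}.$$

**Lemma 2.** *Let $0\le G\in L^2(\mathbb R^3)$. The following bounds hold uniformly in $\ell=(\ell_0,\ell_1,\ell_2)$.*

*(a) For any $n\ge2$ points $x_j$,*
$$\big\|\max_j\operatorname{avg}_{z+T(x_j;\ell)}G\big\|_{L^2(dz)}\lesssim(\log n)\|G\|_2.$$

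*(b) If $\ell_2=1$ and $\ell_1\le1/2$, then*
$$\int_{-1}^2\!\int_{\mathbb R}\sup_s\big(\operatorname{avg}_{y+s(X-x)+T(x;\ell)}G\big)^2\,dy\,dx\lesssim\log(1/\ell_1)\|G\|_2^2.$$

*Proof.* By approximation we may take $G$ Schwartz. Majorise the indicator of the box by $\prod_iw(h_i/\ell_i)$. A frequency $\zeta$ is a linear functional on polynomials; write $\zeta_i(x)=\zeta((X-x)^i)$. Up to a constant, the smoothed average has multiplier $m_x(\zeta)=\prod_{i=0}^2\hat w(\ell_i\zeta_i(x))$.

(a) Each $\zeta_i$ has degree at most two, so $x\mapsto m_x(\zeta)$ has total variation $O(1)$. We use the Rademacher–Menshov argument. Order the points, and write each $m_{x_j}$ as the first multiplier plus increments over dyadic blocks of indices, with at most one block of each length. For a fixed length, the squared increments sum to $O(1)$ at every $\zeta$. By Plancherel, the corresponding square function has $L^2$ norm $O(\|G\|_2)$. There are $O(\log n)$ lengths.

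(b) The smoothed average is a constant times $\int\hat G\,m_x\,e^{i(y\zeta_0+s\zeta_1(x))}d\zeta$. For fixed $x$, the coordinates $(\zeta_0,\zeta_1(x),\zeta_2(x))$ have Jacobian one. On the support of $m_x$ we have $|\zeta_1|\lesssim1/\ell_1$ and $|\zeta_2|\lesssim1$. Apply Cauchy–Schwarz in $(\zeta_1,\zeta_2)$ with weight $1+|\zeta_1|$, and then Plancherel in $y$. The left side of (b) is at most a constant times
$$\log(1/\ell_1)\int|\hat G(\zeta)|^2\int_{-1}^2(1+|\zeta_1(x)|)\,\mathbf 1_{\{|\zeta_2(x)|\le C\}}\,dx\,d\zeta.$$
The inner integral is $O(1)$, because $\zeta_2'=-2\zeta_1$ and $\zeta_2$ has at most two monotone pieces. ∎

Put $\varepsilon_1=\varepsilon^{1/\varepsilon}$. A dyadic interval of integers is a set $\{jL,\dots,(j+1)L-1\}$ with $L$ a power of two.

**Lemma 3.** *Every finite $A\subset\mathbb Z$ is a disjoint union of nonempty sets $A_J\subset J$, indexed by distinct dyadic intervals with $K^{\varepsilon_1}\le|J|\le K$, with the following property. If $|A_J|=|J|^s$, then $|A_J\cap I|\le|J|^\varepsilon|I|^s$ for every dyadic $I\subset J$.*

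*Proof.* Let $s_i$ be the maximum of $\log|A\cap J|/\log|J|$ over dyadic $J$ that meet $A$ and satisfy $K^{\varepsilon^i}\le|J|\le K$. The sequence $s_i$ is nondecreasing and lies in $[0,1]$. So $s_{i+1}\le s_i+\varepsilon$ for some $0\le i\le1/\varepsilon$. Take $J$ attaining $s_i$, and put $A_J=A\cap J$.

If $|I|\ge K^{\varepsilon^{i+1}}$, then $|A\cap I|\le|I|^{s_i+\varepsilon}$. Otherwise $|A\cap I|\le K^{\varepsilon^{i+1}}\le|J|^\varepsilon$. Remove $A_J$ and repeat. An interval that has been emptied is never selected again. ∎

**Local energies.** Let $M_1$ be a large integer, depending on $M$ and $\varepsilon$. Taking it large makes the tails below negligible. For $\rho\ge1$, let $\mathcal S_\rho$ consist of the smooth complex functions $\psi$ supported in $[-2,2]^2$ with $|\partial^i\psi|\le\rho^{|i|}$ for $|i|\le M_1$. For dyadic $r\le1$ and $n\in\mathbb Z$, define
$$\langle z,\psi\rangle_{r,n}=\int e^{iN\omega z(x)}\,\psi\big(x/r-n,\ K(\omega-\omega_0)\big)\,d\sigma,$$
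$$c^\rho_{r,n}(z)=\sup_{\psi\in\mathcal S_\rho}|\langle z,\psi\rangle_{r,n}|,\qquad S_r^\rho=\Big(\sum_n(c_{r,n}^\rho)^2\Big)^{1/2}.$$
We omit $\rho$ when it equals one. These functions are continuous in $z$ and nondecreasing in $\rho$, and $S_r^\rho\lesssim1$.

We use one observation repeatedly. Let $\psi_0$ be supported in $[-2,2]$ with bounded derivatives, and let $\Theta$ be a real cubic polynomial whose nonconstant coefficients are $O(\rho)$. Then
$$\psi_0(u)\chi(v)e^{i\Theta(u,v)}\in C\,\mathcal S_\rho.\tag{9}$$
The factor $\chi(v)$ can always be inserted, since $\chi(K(\omega-\omega_0))=1$ on the support of $\sigma$.

Let $r_0$ be the dyadic number in $[N^{-1/2},2N^{-1/2})$, and put $\delta=\varepsilon^2\varepsilon_1/25$. From now on $L$ ranges over the powers of two in $[K^{\varepsilon_1},K]$. Given dyadic $r\in[r_0,1/K)$, write $R=Lr$. For integers $j$ with $jR\in[-1,2]$, put
$$B_{L,j}=T\Big(jR;\ \frac{N^\delta K}N,\ \frac{N^\delta L}{NR},\ \frac L{NR^2}\Big).$$
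The diameters of these boxes tend to zero uniformly as $N\to\infty$.

**Lemma 4.** *Let $E_R\subset\mathbb R^3$ be measurable sets. Suppose that $\operatorname{avg}_{z+B_{L,j}}\mathbf 1_{E_R}\le L^{-2\varepsilon}N^{-12\delta}$ for all $L$ and $j$. Then*
$$S_r(z)^2\le N^{-2M}+N^{4\delta}\sum_LL^\varepsilon\sum_j\operatorname{avg}_{z+B_{L,j}}\big(\mathbf 1_{E_R^c}\,c_{R,j}^2\big).$$

*Proof.* Assume $S_r(z)>N^{-M}$. Quantities at scale $r$ are evaluated at $z$ throughout.

*Step 1: pigeonholing.* Let $i_0=\lceil(M+1)/\delta\rceil$ and $\tau=\delta/i_0$. Consider $\rho=N^{i\tau}$ for $0\le i\le i_0$. Since $S_r^\rho\lesssim1$, it cannot grow by a factor $N^\delta$ at every step. So there are $1\le\rho<\rho'=N^\tau\rho\le N^\delta$ with
$$S_r^{\rho'}\le N^\delta S_r^\rho.\tag{10}$$

Only $O(N^{1/2})$ coefficients are nonzero. Discard those below $S_r^\rho/N$ and sort the rest by dyadic size. This gives $c>0$ and $A\subset\mathbb Z$ with $c^\rho_{r,n}\ge2c$ on $A$ and
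$$(S_r^\rho)^2\lesssim c^2|A|\log N.\tag{11}$$
For $n\in A$, choose $\psi_n\in\mathcal S_\rho$ such that $\langle z,\psi_n\rangle_{r,n}$ is real and at least $c$.

Partition $A$ by Lemma 3, and fix one of the intervals $J=\{jL,\dots,(j+1)L-1\}$. With $\xi=x/R-j$ and $n'=n-jL$, define
$$f_J(t,b,a)=\int e^{iN\omega z(x)}e^{i\omega(t+b\xi+a\xi^2)}\chi(\xi)\,d\sigma,\qquad B=\{|t|\le\rho'K,\ |b|\le\rho'L,\ |a|\le L\}.$$
Identify $(t,b,a)$ with the polynomial $z+N^{-1}(t+b\xi+a\xi^2)$. In these coordinates $z+B_{L,j}$ contains $B$ and has volume $8N^{2\delta}KL^2$. Also $|f_J|\lesssim c_{R,j}$ pointwise.

*Step 2: an upper bound.* We claim that, up to a negligible error,
$$\operatorname{avg}_B|f_J|^2\lesssim\sum_{|n'|\le3L}(c_{r,n}^{\rho'})^2.\tag{12}$$
Insert $\varphi(x/r-n)$ to write $f_J=\sum_{|n'|\le3L}f_{J,n}$. Substitute $\xi=(n'+u)/L$ and $\omega=\omega_0+v/K$. Since $L\le K$, (9) gives $|f_{J,n}|\lesssim c^{\rho'}_{r,n}$ on $2B$.

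As a function of $b$, $f_{J,n}$ has spectrum within $O(1/L)$ of $\omega_0n'/L$. These spectra still have bounded overlap after multiplication by $w((b-b_1)/L)$. For $(t,b_1,a)\in B$, Plancherel therefore gives
$$\int_{|b-b_1|\le L}|f_J|^2\,db\lesssim\sum_n\int w\big((b-b_1)/L\big)^2|f_{J,n}|^2\,db.$$
The part $|b|>2\rho'L$ is negligible, because $\rho'\ge N^\tau$. This proves (12).

*Step 3: a test function.* For $n\in A_J$, put
$$W_n(t,b,a)=(2\pi)^{-2}\iint\psi_n\big(L\xi-n',K(\omega-\omega_0)\big)\,e^{-i\omega(t+b\xi+a\xi^2)}\,\omega\,d\xi\,d\omega.$$
For fixed $a$, this is $(2\pi)^{-2}$ times the Fourier transform of
$$(\omega,\zeta)\mapsto\psi_n\big(L\zeta/\omega-n',K(\omega-\omega_0)\big)e^{-ia\zeta^2/\omega}.$$
That function is supported in a rectangle of size $O(1/K)\times O(1/L)$. Hence, for every $a$,
$$\|W_n(\cdot,\cdot,a)\|_\infty\lesssim(KL)^{-1},\qquad\|W_n(\cdot,\cdot,a)\|_2^2\lesssim(KL)^{-1}.\tag{13}$$
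For $|a|\le L$, each derivative in $\omega$ costs $O(\rho K)$ and each derivative in $\zeta$ costs $O(\rho L)$. So
$$|W_n|\lesssim(KL)^{-1}\big(1+|t|/(\rho K)+|b|/(\rho L)\big)^{-M_1}.$$
Since $\rho'=N^\tau\rho$, the mass of $W_n$ in $\{|a|\le L\}\setminus B$ is negligible.

We have $\chi(\xi)=1$ wherever $|L\xi-n'|\le2$. So Fourier inversion gives $\iint f_JW_n\,dt\,db=\langle z,\psi_n\rangle_{r,n}$ for every $a$. With $H=\sum_{n\in A_J}W_n$, it follows that, up to a negligible error,
$$c|A_J|\lesssim L^{-1}\int_B|f_J||H|.\tag{14}$$

*Step 4: the fourth moment.* Expand $\int w(a/L)|H|^4$ into terms containing $W_{n_1}W_{n_2}\overline{W_{n_3}W_{n_4}}$. By (13), each term is $O(L(KL)^{-3})$. A term vanishes unless some points $(\xi_i,\omega_i)$ of the four supports satisfy
$$\sum\pm\,\omega_i\xi_i=0,\qquad\Big|\sum\pm\,\omega_i\xi_i^2\Big|\lesssim1/L,$$
with signs $+,+,-,-$. Here $\xi_i=n_i'/L+O(1/L)$. Also $\omega_i=\omega_0+O(1/L)$, because $L\le K$. Thus $\sum\pm n_i'=O(1)$ and $\sum\pm(n_i')^2=O(L)$. Eliminating $n_2'$ gives
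$$(1+|n_1-n_3|)(1+|n_1-n_4|)\lesssim L.$$

Write $|A_J|=L^s$. Fix $n_1$ and the dyadic size $D$ of $1+|n_1-n_3|$. By Lemma 3 there are $O(L^\varepsilon D^s)$ choices of $n_3$ and $O(L^\varepsilon(L/D)^s)$ choices of $n_4$. There are then $O(1)$ choices of $n_2$. Therefore
$$\int_B|H|^4\lesssim L(KL)^{-3}L^{2\varepsilon}|A_J|^2\log N.$$
Hölder's inequality in (14) now gives, up to a negligible error,
$$c^2|A_J|\lesssim L^\varepsilon\sqrt{\log N}\,\Big(\frac1{KL^2}\int_B|f_J|^{4/3}\Big)^{3/2}.\tag{15}$$

*Step 5: discarding the exceptional set.* Apply $(\int_G|f_J|^{4/3})^{3/2}\le|G|^{1/2}\int_G|f_J|^2$ to $G=B\setminus E_R$ and to $G=B\cap E_R$. By hypothesis, the second set has volume $O(L^{-2\varepsilon}N^{-10\delta}KL^2)$. So the right side of (15) is at most a constant times
$$\sqrt{\log N}\,\Big(L^\varepsilon N^{3\delta}\operatorname{avg}_{z+B_{L,j}}(\mathbf 1_{E_R^c}c_{R,j}^2)+N^{-3\delta}\operatorname{avg}_B|f_J|^2\Big).$$
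Sum over the distinct intervals $J$. For each $L$, the index ranges in (12) have bounded overlap. Let $\Sigma$ be the double sum in the statement. Then (10), (11) and (12) give
$$(S_r^\rho)^2\lesssim(\log N)^3\big(N^{3\delta}\Sigma+N^{-\delta}(S_r^\rho)^2\big),$$
up to a negligible error. For large $N$, the last term can be absorbed. So can the error, since $S_r^\rho>N^{-M}$. As $S_r\le S_r^\rho$, the lemma follows. ∎

**Iterating over scales.** For dyadic $r\in[r_0,1]$, let
$$\Omega_r=\{|z|\le b_0-1+\log(r/r_0)/\log N\}.$$
Passing from $r$ to $Lr$ increases the radius by at least $\varepsilon\varepsilon_1$. So $\Omega_r+B_{L,j}\subset\Omega_{Lr}$ for large $N$.

First let $r\ge1/K$. For $\psi\in\mathcal S_1$ and $|nr|\lesssim1$, consider the function $(\omega,\zeta)\mapsto\psi(\zeta/(r\omega)-n,K(\omega-\omega_0))$. Its support has area $O(r/K)$, and its derivatives of order $i$ are $O(K^i)$. Fourier inversion gives
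$$c_{r,n}(z)\lesssim\frac rK\iint\Big(1+\frac{|t|+|b|}K\Big)^{-M_1}\Big|F\Big(z+\frac{t+bX}N\Big)\Big|\,dt\,db.$$
Summing over the $O(1/r)$ relevant $n$ gives $\|S_r\|_{L^1(\Omega_r)}\lesssim K\mathcal F$.

Fix a threshold $\Lambda\ge N^{-M}$. We define sets $E_r\subset\Omega_r$ from coarse to fine scales, and write
$$I_r=N^{-2M}+\int_{\Omega_r\setminus E_r}S_r^2.$$
For $r\ge1/K$, let $E_r=\{z\in\Omega_r:S_r(z)>\Lambda\}$. Then
$$|E_r|\lesssim K\mathcal F/\Lambda,\qquad I_r\lesssim K\Lambda\mathcal F.$$
For $r<1/K$, let $E_r$ be the set of $z\in\Omega_r$ at which the hypothesis of Lemma 4 fails. Lemma 2(a) and Chebyshev's inequality bound its measure, and integrating Lemma 4 bounds $I_r$:
$$|E_r|\le N^{25\delta}\max_LL^{4\varepsilon}|E_{Lr}|,\qquad I_r\le N^{5\delta}\max_LL^\varepsilon I_{Lr}.$$

A chain of scales from $r_0$ to $[1/K,1]$ has at most $1/(\varepsilon\varepsilon_1)$ steps, and the product of its factors $L$ is at most $N^{1/2}$. By the choice of $\delta$, the set $E=E_{r_0}$ satisfies
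$$|E|\lesssim N^{4\varepsilon}\mathcal F/\Lambda,\qquad\int_{\Omega_{r_0}\setminus E}S_{r_0}^2\lesssim N^{2\varepsilon}\Lambda\mathcal F.\tag{16}$$

**Reconstructing $g$.** Put $r=r_0$, $x_n=nr$, and
$$G_n(h,s)=\int e^{iN\omega(h+s(x-x_n))}\varphi(x/r-n)\,d\sigma(x,\omega).$$
Let $\varrho_N=N\varrho(N\cdot)$, where $\hat\varrho\in C_c^\infty(0,\infty)$ is fixed and equals one on the support of the original $\alpha$. Define
$$U_nG(x,y)=\int\beta(s)\,\big(G(\cdot,s)*\varrho_N\big)\big(y-s(x-x_n)\big)\,ds.$$
Then $g=\sum_nU_nG_n$. Integrating first in $s$ and using the decay of $\hat\beta$ shows that $U_nG_n$ is negligible for $|x-x_n|>2r$. We therefore restrict each term to the strip $|x-x_n|\le2r$. These strips have bounded overlap.

The Fourier transform of $U_nG$ in $y$ is
$$\hat\varrho(\lambda/N)\int\beta(s)\hat G(\lambda,s)e^{-i\lambda s(x-x_n)}\,ds.$$
Plancherel in $x$ then gives
$$\|U_nG\|_2^2\lesssim N^{-1}\|G\|_2^2.\tag{17}$$

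On $Z$, only pairs $(h,s)$ with $|h|\le Y+2$ and $s\in\operatorname{supp}\beta$ contribute non-negligibly. To each such pair attach the box
$$T_n(h,s)=h+s(X-x_n)+T(x_n;1/N,r,1).$$
We take $b_0$ large enough that all these boxes lie in $\Omega_{r_0}$. Since $Nr^2\asymp1$, (9) gives $|G_n(h,s)|\lesssim c_{r,n}(z)$ for every $z\in T_n(h,s)$.

Call $(n,h,s)$ *good* if at most half of $T_n(h,s)$ lies in $E$, and *bad* otherwise. Average the last inequality over $T_n(h,s)\setminus E$ and integrate in $(h,s)$. This gives
$$\iint_{\rm good}|G_n|^2\,dh\,ds\lesssim\int_{\Omega_{r_0}\setminus E}c_{r,n}^2.$$
By (16) and (17), the total contribution $g_{\rm good}$ of the good triples satisfies
$$\|g_{\rm good}\|_2^2\lesssim N^{-1+2\varepsilon}\Lambda\mathcal F.$$

The bad triples contribute negligibly at $(x,y)\in Z$, unless one of them has $|x-x_n|\le2r$ and $|y-h-s(x-x_n)|\le N^{\varepsilon-1}$. In that case
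$$T_n(h,s)\subset y+s(X-x)+T(x;CN^{\varepsilon-1},5r,1),$$
so $E$ has density $\gtrsim N^{-\varepsilon}$ in the box on the right. By Lemma 2(b), such points $(x,y)$ lie in a set of measure $O(N^{3\varepsilon}|E|)$.

Combining this with Chebyshev's inequality for $g_{\rm good}$ gives
$$\big|\{(x,y)\in Z:\ |g|>2\Lambda N^{-1/2}\}\big|\lesssim N^{7\varepsilon}\mathcal F/\Lambda\qquad\text{for all }\Lambda\ge N^{-M}.$$
Since $|g|\lesssim1$ and $|Z|\lesssim1$, integrating over $N^{-M}\le\Lambda\lesssim N^{1/2}$ proves (8). ∎

### A.4 Proof of Proposition 1

Define $S:L^2(\xi)\to\mathcal H$ by $Sg=\int k(\cdot,y)g(y)\,\xi(dy)$. Then $C_\xi=SS^*$, so the Cameron–Martin space $\mathcal K$ is the range of $S$. If $\mathcal K$ is curved then so is $\mathcal H$. It therefore suffices to check Assumption 2.

**Polynomial kernels.** Here $\mathcal H$ consists of all polynomials of degree at most $T$. We have $\langle C_\xi g,g\rangle_{\mathcal H}=\int g^2d\xi>0$ for $g\ne0$. So $\mathcal K=\mathcal H$, and the assumption holds.

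**Gaussian and Matérn kernels.** Write $k(x,y)=k_0(x-y)$. The function $k_0$ is real analytic away from zero and has positive Fourier transform. Let $U\supset\mathcal C$ be an open set on which the density of $\xi$ is bounded away from zero. Then $\mathcal K$ contains the space of smooth functions
$$\mathcal K_0=\{k_0*g:\ g\in C_c^\infty(U)\}.$$

Fix $x_0\in\mathcal C$. Suppose a polynomial $\pi$ satisfies $\pi(\partial)v(x_0)=0$ for all $v\in\mathcal K_0$. Then the distribution $\pi(\partial)k_0$ vanishes near zero. By analyticity on the connected set $\mathbb R^d\setminus\{0\}$, it vanishes everywhere. Since $\hat k_0>0$, we get $\pi=0$.

Hence $\mathcal K_0$ realises every Taylor polynomial of any given order at $x_0$. A finite-dimensional subspace already does so, and it continues to do so with uniformly bounded coefficients at nearby points. Compactness of $\mathcal C$ and Taylor's theorem give condition 2 of Definition 1.

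The same argument at order one gives finitely many functions that form an immersion on $\mathcal C$. They are bi-Lipschitz on pairs at distance less than some $c>0$. Moreover $\mathcal K_0$ separates the points of $\mathcal C$. Indeed, if $k_0(x-\cdot)=k_0(x'-\cdot)$ on $U$, then $k_0(x'-x)=k_0(0)$, so $x=x'$. By compactness, finitely many further functions uniformly separate the pairs at distance at least $c$. This gives condition 1.

Finally, $k_0$ belongs to the Sobolev space $H^{1+a}(\mathbb R^d)$ for some $a\in(0,1)$. For Matérn kernels this follows from $\hat k_0(\zeta)\asymp(1+|\zeta|^2)^{-s}$ with $s>d/2$ and $d\ge2$. So $x\mapsto k_0(x-\cdot)$ is a $C^{1,a}$ map into $L^2(\mathbb R^d)$, and hence into $L^2(\xi)$. The covariance of $f$ is
$$\mathbb E f(x)f(x')=\langle k_0(x-\cdot),k_0(x'-\cdot)\rangle_{L^2(\xi)},$$
so $f$ has a mean-square gradient that is Hölder continuous in mean square. Kolmogorov's continuity criterion for Gaussian fields shows that $f$ is almost surely $C^1$. ∎
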